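# A Converse to the Gittins–Jones Theorem: Index Rules Require Subjective Expected Utility

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

The theorem of Gittins and Jones (1974) reduces a bandit problem to a ranking. Each arm receives a number computed from that arm alone, and it is optimal to play an arm whose number is largest. The theorem concerns a particular kind of decision-maker, one who assigns probabilities to all events, maximizes expected utility, and discounts the future in a stationary way. Much of modern economic theory concerns other kinds, and it is natural to ask for which of them some index, perhaps very different from that of Gittins and Jones, remains optimal.

Sundaram (2003) asks how far the hypotheses of the theorem can be weakened, and studies infinitely many arms, multiple plays, and switching costs. In his Section 2.3 he also isolates the reason one expects an index to exist at all. Idle arms are frozen, so the choice between two of them ought not to depend on what has happened to a third. This property looks weaker than the existence of an index, and it seems to rest only on the independence of the arms.

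We show that it is in fact a severe restriction on the decision-maker. We use the following version of it: *among any three arms, some optimal choice remains optimal when either of the other two is removed.* We assume that preferences are recursive, continuous and strictly monotone. Attitudes to time, risk and ambiguity are otherwise arbitrary, and may depend on the whole past. Our main result (Theorem 3.2) is that the three-arm property forces the decision-maker to

1. hold a single probability distribution over the results of each uncertain action;
2. maximize expected utility, with no concern for when uncertainty is resolved; and
3. have tastes and beliefs about each action that do not depend on the past, with a discount factor that depends only on the current action.

The one thing left undetermined is the evaluation of the very first lottery, and even there the resulting Gittins index prescribes optimal choices whenever any index does (Theorem 3.3). The preferences just described are those covered by the semi-Markov form of the Gittins–Jones Theorem. Within our class, therefore, no further index theorem exists, even if the index may vary with the date and the history. In particular, none exists for Epstein–Zin, rank-dependent, multiple-prior or multiplier preferences, except when they reduce to expected utility.

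Earlier work approaches this boundary from both sides. Index theorems hold for semi-Markov arms (Gittins, 1979), for multiplicatively interacting rewards (Nash, 1980), and for exponential utility without discounting (Denardo, Park and Rothblum, 2007). Each of these criteria is linear in continuation values.

The closest converses assume expected utility, or no uncertainty at all. Berry and Fristedt (1985) show that geometric discounting is necessary among regular discount sequences; see also Gittins, Glazebrook and Weber (2011, Ch. 3). Rothkopf and Smith (1984) identify the delay costs that admit priority rules in deterministic sequencing, and Olszewski and Weber (2015) study the corresponding question for Pandora's problem. Banks and Sundaram (1994) rule out an index under switching costs.

Outside expected utility there are counterexamples for particular criteria (Malekipirbazari and Çavuş, 2021; Caro and Das Gupta, 2022). There are also positive results in other formulations: Cohen and Treetanthiploet (2022) relax the notion of optimality, and Chen and Urgun (2026) evaluate projects in their own local time and link them through a calendar constraint. Our criterion is exact optimality under one recursive evaluation of the combined process. To our knowledge, neither expected utility nor the existence of probabilities has previously been derived from the existence of an index.

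The proof borrows three ideas. Testing a hypothetical index against constant arms comes from Banks and Sundaram (1994). The fact that arms with equal indices can be played in either order goes back to Gittins and Jones, and appears as Lemma A.2 of Sundaram (2003); we use it in reverse, as a restriction on preferences. Constructing a utility scale from a bisymmetric mean is due to Aczél (1948), and is familiar in decision theory (Luce and Narens, 1985; Nakamura, 1990). The main difficulty is that a bandit offers very few comparisons. The decision-maker chooses only how to interleave given arms, so bisymmetry, which is usually an axiom, has to be extracted from those choices.

Section 2 sets out the model and Section 3 states the results. Section 4 removes the dependence on history. Section 5 constructs the utility scale and the probabilities. Section 6 gives applications. The Appendix proves some routine facts from dynamic programming.

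# 2 Bandit Problems with General Preferences

## 2.1 Description of the Framework

Let $\mathcal A$ be a set of *actions*. Each action $\alpha$ has a finite, nonempty set $E_\alpha$ of possible *results*. The set $\mathcal A$ contains the *payments* $a\in[0,1]$, each of which has a single result. Its other members, if any, are arbitrary: consuming a bundle of goods, say, or running a trial whose odds are unknown. No probabilities are attached to results. As in Anscombe and Aumann (1963), there is also a roulette wheel with known odds.

An *arm* is an infinite tree, described recursively by

$$T=\sum_{i=1}^k p_i\,\big\langle \alpha_i;\,(T_{ie})_{e\in E_{\alpha_i}}\big\rangle ,\qquad p_i\ge 0,\quad \sum_i p_i=1. \tag{2.1}$$

When $T$ is played, the wheel selects *branch* $i$ with probability $p_i$, the action $\alpha_i$ is performed, a result $e$ occurs, and the arm moves to the *successor* $T_{ie}$. All of this is observed. The subtrees of $T$ are its *states*. Any Markov arm with rewards in $[0,1]$ and finitely supported transitions unfolds into such a tree.

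We use the following terms and notation.

- An arm is *sure* if it has a single initial branch. Each branch of an arm is itself a sure arm.
- $\langle\alpha;T\rangle$ performs $\alpha$ and moves to $T$ whatever the result. For a payment $a$ we write $aT$, and $a^nT$ if the payment is made $n$ times.
- The *constant arm* $[m]$ pays $m$ forever.
- $(1-\theta)T+\theta T'$ has the branches of both arms, with probabilities scaled accordingly.
- An arm is *finite* if all its states at some depth are constant arms. We regard it as a finite tree whose leaves are these *terminal constants*.

A *bandit problem* is a finite list $S$ of arms. One arm is played in each period $t=0,1,\dots$, and the others are frozen. A *strategy* chooses the arm as a function of past observations. It generates a tree of the form (2.1), so preferences over arms determine preferences over strategies.

## 2.2 Preferences

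A *history* $w$ is a finite sequence of pairs $(\alpha,e)$. We write $w(\alpha,e)$ for its one-period extension, and $wa$ if the action is a payment. The empty history is $\varnothing$. Preferences after $w$ are given by a function $V_w$ from arms to $[0,1]$, normalized so that $V_w([m])=m$. We maintain three assumptions.

**Assumption 1 (Recursion).** For $T$ as in (2.1),

$$V_w(T)=M_w\Big(\sum_i p_i\,\delta_{x_i}\Big),\qquad x_i=W_w\Big(\alpha_i;\big(V_{w(\alpha_i,e)}(T_{ie})\big)_e\Big). \tag{2.2}$$

Here $\delta_x$ is the point mass at $x$. The function $W_w(\alpha;\cdot):[0,1]^{E_\alpha}\to[0,1]$ is strictly increasing in each coordinate. The certainty equivalent $M_w$ is strictly increasing for first-order stochastic dominance, and $M_w(\delta_x)=x$.

**Assumption 2 (Monotonicity).** Raising payments in $T$ does not lower $V_w(T)$. It raises $V_w(T)$ strictly if a raised payment lies on a path with positive roulette probabilities. The payment $0$ is the worst action: $W_w(\alpha;m,\dots,m)>W_w(0;m)$ for all $m$ and all $\alpha\ne0$.

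**Assumption 3 (Continuity).** $V_w(T)$ is jointly continuous in any finite set of the payments and probabilities of $T$. For each $w$ and $\epsilon>0$ there is $n$ such that $|V_w(T)-V_w(T')|<\epsilon$ whenever $T$ and $T'$ agree for the first $n$ periods.

Equation (2.2) is the recursive form used by Kreps and Porteus (1978) and Epstein and Zin (1989), here with arbitrary, history-dependent aggregators. We assume no differentiability, convexity, or separability over time.

## 2.3 Index Strategies and Leaders

Let $J_w(S)$ be the supremum of $V_w$ over all strategies in $S$. Let $Q_w(X\mid S)$ be the supremum over those that begin with the arm $X$. We call $X$ an *optimal selection* if $Q_w(X\mid S)=J_w(S)$.

**Lemma 2.1**

*(a) $Q_w(X\mid S)$ is obtained from formula (2.2) for $X$ by replacing the value of each successor with the value $J$ of the problem that then remains.*

*(b) A strategy that makes an optimal selection in every period is optimal.*

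*(c) $J_w$ and $Q_w$ vary continuously when the payments and probabilities of the arms vary continuously with a finite-dimensional parameter. The effect on them of altering the arms beyond depth $n$ tends to zero as $n\to\infty$.*

*(d) $J_w$ and $Q_w$ do not fall when payments are raised or arms are added. An arm whose actions are all payments in $[a,b]$ has value in $[a,b]$.*

**Proof** See Appendix A. $\square$

An *index* assigns a real number $\lambda_w(X)$ to each history and arm. It is *optimal* if, at every history and in every problem, each arm with the largest index is an optimal selection. We do not require that all optimal selections have the largest index.

An arm is a *leader* of $S$ at $w$ if it is an optimal selection in $S$ and remains one when any of the other arms are removed. If an optimal index exists, every problem has a leader, namely an arm with the largest index. Our hypothesis is a small part of this consequence.

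**Condition L.** At every history, every problem consisting of three finite arms has a leader.

Say that $X$ *beats* $Y$ at $w$ if $X$ is the only optimal selection in the problem $(X,Y)$. A leader of $S$ is not beaten by any arm of $S$.

# 3 Linear Preferences and the Gittins Index

A *linear specification* consists of:

1. an increasing homeomorphism $u$ of $[0,1]$;
2. a reward $r(\alpha)\in[0,1]$ for each action, with $r(a)=u(a)$ for payments;
3. a discount factor $\beta(\alpha)>0$ for each action, with $\sup_\alpha\beta(\alpha)<1$; and
4. a probability distribution $P_\alpha$ on $E_\alpha$, with full support, for each action.

Play an arm $T$ forever, drawing the result of each action $\alpha$ afresh from $P_\alpha$. Let $\alpha_t$ be the action in period $t$, and set

$$\gamma_t=\big(1-\beta(\alpha_t)\big)\prod_{s<t}\beta(\alpha_s).$$

Preferences are *linear at* $w$ if, for all $T$,

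$$u\big(V_w(T)\big)=\mathbb E\sum_{t\ge0}\gamma_t\,r(\alpha_t). \tag{3.1}$$

For constant $\beta$ this is discounted subjective expected utility. Discount factors that depend on current consumption are those of Uzawa (1968) and Epstein (1983). The *Gittins index* of the specification is

$$\mu(T)=\sup_{\tau\ge1}\frac{\mathbb E\sum_{t<\tau}\gamma_t\,r(\alpha_t)}{\mathbb E\sum_{t<\tau}\gamma_t}, \tag{3.2}$$

where $\tau$ ranges over stopping times, possibly infinite. Regarding $\alpha$ as lasting $-\log\beta(\alpha)$ units of time gives a semi-Markov bandit, so the classical theorem takes the following form. We do not use it in our proofs.

**Theorem 3.1 (Gittins and Jones (1974); Gittins (1979))** *If preferences are linear at every history, with one specification, then $\mu$ is an optimal index.*

Our main result is the converse.

**Theorem 3.2** *Under Assumptions 1–3, Condition L implies that there is a linear specification for which (3.1) holds at every nonempty history. At the empty history, (3.1) holds for all sure arms. It holds there for all arms if either*

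*(a) $M_\varnothing=M_w$ for some nonempty $w$, or*

*(b) $M_\varnothing(\nu)=h^{-1}(\int h\,d\nu)$ for some continuous, strictly increasing $h$.*

**Remark** Case (a) covers all stationary preferences. Case (b) covers all preferences that apply expected utility to the first spin of the wheel. In either case, Theorems 3.1 and 3.2 show that Condition L, linearity, and the existence of an optimal index are equivalent.

As far as behavior is concerned, the first spin needs no special treatment.

**Theorem 3.3** *Under Assumptions 1–3, the following are equivalent:*

*(a) There is an optimal index, possibly depending on the history.*

*(b) Every bandit problem has a leader at every history.*

*(c) The Gittins index of some linear specification is an optimal index.*

The next two sections prove these results. Condition L is assumed throughout both.

# 4 The Irrelevance of History

## 4.1 Comparisons with a Constant Arm

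Write $J_w(X,m)$ for the value of the problem $(X,[m])$, and $Q_w(X,m)$ for the value of beginning that problem with $X$. We cannot yet treat this as a stopping problem, since the decision-maker might play $[m]$ for a while and then turn to $X$.

Call $T$ *$c$-safe* if $J_w(T,c)=V_w(T)$ for all $w$. Such an arm has value at least $c$ at every history, and is $m$-safe for every $m\le c$. The arm $[c]$ is $c$-safe. Call $Z$ *$c$-closed* if all its successors are $c$-safe. In that case $Q_w(Z,m)=V_w(Z)$ for all $w$ and all $m\le c$.

**Lemma 4.1** *Let $Z$ be finite and $c$-closed, and let $0<m\le c$. At every history $w$:*

*(a) $J_w(Z,m)=\max\{V_w(Z),m\}$.*

*(b) If $V_w(Z)\le m$, then $V_{wm}(Z)\le m$.*

*(c) If $V_w(Z)<m$, then $[m]$ beats $Z$. If $m<\min\{c,V_w(Z)\}$, then $Z$ beats $[m]$.*

**Proof** For (a), continuity allows us to assume $m<c$. Suppose that $J=J_w(Z,m)$ exceeds both $V_w(Z)$ and $m$. Choose $n\ge1$ with $V_w(m^n[1])<J$, and let

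$$Y=(m-\epsilon)\,m^{n-1}[c].$$

In the problem $(Y,[m])$, beginning with $[m]$ yields at most $V_w(m^{n+1}[c])$, which is less than $V_w(m^n[c])$. So $Y$ beats $[m]$ for small $\epsilon>0$. Fix such an $\epsilon$.

Now consider $(Z,Y,[m])$. Once $Z$ has been played it is optimal to stay with it, because the other two arms are dominated by $[c]$. Beginning with $Z$ therefore yields $V_w(Z)<J$.

A strategy that begins with $Y$ and does not play $Z$ in the first $n$ periods yields at most $V_w(m^n[1])<J$. One that begins with $Y$ and first plays $Z$ after $j$ periods, where $1\le j<n$, yields at most

$$V_w\big((m-\epsilon)m^{j-1}Z\big)<V_w(m^jZ)\le J.$$

The three-armed problem has value at least $J$, so $[m]$ is its only optimal selection. Since $Y$ beats $[m]$, the problem has no leader. This contradiction proves (a).

For (b), part (a) gives $W_w(m;V_{wm}(Z))\le J_w(Z,m)=m=W_w(m;m)$.

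The first statement in (c) follows from $Q_w(Z,m)=V_w(Z)$. For the second, choose $m'$ with $m<m'<\min\{c,V_w(Z)\}$. Take a best strategy among those beginning with $[m]$. Replacing $[m]$ by $[m']$ raises its value strictly, so that value is less than $J_w(Z,m')=V_w(Z)$. $\square$

**Lemma 4.2** *Let $Z$ be finite and $m$-closed, with $0<m<1$. Then $\min\{V_w(Z),m\}$ and the sign of $V_w(Z)-m$ do not depend on $w$.*

**Proof** For any $m$-closed arm $Z$, define

$$Z_\theta=(1-\theta)Z+\theta\,\langle0;[m]\rangle. \tag{4.1}$$

This arm is $m$-closed. At any history $w$, every branch of $Z$ is worth at least $W_w(0;m)$, and $0<W_w(0;m)<m$. Hence $V_w(Z_\theta)$ is positive and nonincreasing in $\theta$, and

$$V_w(Z)\le m\iff V_w(Z_\theta)<m\ \text{ for all }\theta\in(0,1]. \tag{4.2}$$

By (4.2), the assertion about the sign follows from the assertion about the minimum. To prove the latter, fix $w$ and $w'=w(\alpha,e)$. We use the $m$-closed arm

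$$Y=p\,\langle\alpha;[m]\rangle+(1-p)\,\langle a;[m]\rangle, \tag{4.3}$$

with $p>0$ and the payment $a$ chosen separately in each step.

*Step 1: if $V_w(Z)\le m$, then $V_{w'}(Z)\le m$.*

For small $p$, the value $V_w(Y)$ is below $m$ at $a=0$ and above $m$ at $a=1$. Choose $p$ and $a$ so that $V_w(Y)=m$. By Lemma 4.1(b), both $Y$ and $Z$ have value at most $m$ at every history $wm^j$.

By (4.2) and Lemma 4.1(c), $[m]$ beats both $Y_\theta$ and $Z_\theta$ at all these histories when $\theta>0$. It is therefore the leader of $(Y_\theta,Z_\theta,[m])$ at each of them, and playing it forever is optimal. Letting $\theta\to0$ gives $J_w(Y,Z,[m])=m$.

Now play $Y$ once. Continue with $Z$ forever if the first branch and the result $e$ occur, and with $[m]$ otherwise. If $V_{w'}(Z)>m$, this strategy is worth more than $V_w(Y)=m$, which is impossible.

Step 1 applies at every level in $(0,m]$. It follows that $\min\{V_w(Z),m\}$ cannot increase as the history lengthens.

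*Step 2: the minimum cannot decrease.*

Suppose that $V_{w'}(Z)<\min\{V_w(Z),m\}$. Replacing $Z$ by a suitable $Z_\theta$ if necessary, we may assume that

$$V_{w'}(Z)<d<y<m,\qquad\text{where } y=V_w(Z),$$

for some number $d$. Choose $a<m$ with $W_w(a;m)>y$. Then choose $p>0$ so small that $V_w(Y)<m$ and $V_w(X_0)>y$, where

$$X_0=p\,\langle\alpha;[0]\rangle+(1-p)\,\langle a;[m]\rangle .$$

Let $X_\theta=(1-\theta)X_0+\theta[0]$. This arm is obtained from $Y_\theta$ by lowering payments.

We first show that beginning with $Z$ in $(Z,X_\theta,[d])$ yields exactly $y$. By Step 1, $[m]$ beats $Y_\theta$ at every extension of $w$. Thus, after such a history and for any successor $T$ of $Z$, the strategy of always playing a leader in $(T,Y_\theta,[m])$ never uses $Y_\theta$. This strategy is optimal, so at that history

$$J(T,X_\theta,[d])\le J(T,Y_\theta,[m])=J(T,m)=V(T).$$

Lemma 2.1(a) now gives the claim.

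Let $q(\theta)$ be the value of beginning with $X_\theta$ in $(Z,X_\theta)$ at $w$. Let $q'(\theta)$ be the corresponding value in $(Z,X_\theta,[d])$. We have $q(0)>y$. We also have $q(1)<y$, because $Z$ beats $[d]$ by Lemma 4.1(c). Let $\theta^*<1$ be the largest solution of $q(\theta)=y$.

The first branch of $X_{\theta^*}$ has positive probability. After that branch and the result $e$, the continuation value without $[d]$ is $J_{w'}(Z,0)$. This equals $V_{w'}(Z)$ by Lemma 4.1(a) and continuity, and so is less than $d$. With $[d]$ present, the continuation value is at least $d$. Hence $q'(\theta^*)>y$.

For $\theta$ slightly above $\theta^*$, we therefore have $q(\theta)<y<q'(\theta)$. Then $Z$ beats both $X_\theta$ and $[d]$, but is not an optimal selection in $(Z,X_\theta,[d])$. This problem has no leader, a contradiction. $\square$

**Lemma 4.3** *If $T$ is sure and finite, then $V_w(T)$ does not depend on $w$.*

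**Proof** We first note that a finite arm $R$ with positive terminal constants is $c$-safe for some $c\in(0,1)$. This follows by induction on depth. If the successors of $R$ are $c$-safe, then $c'=\min\{V_w(R),c\}$ is positive and, by Lemma 4.2, independent of $w$. By Lemma 4.1(a), $R$ is $c'$-safe.

By continuity, we may assume that the terminal constants of $T$ are positive. Suppose that $V_w(T)<x<V_{w'}(T)$ for two histories $w,w'$. Choose $c\in(0,x]$ such that $T$ is $c$-closed, and set

$$Z=pT+(1-p)\langle0;[c]\rangle,\qquad Z'=p[x]+(1-p)\langle0;[c]\rangle .$$

Both arms are $c$-closed. For small $p>0$, both are worth less than $c$ at $w$, so by Lemma 4.2 each has the same value at $w$ and $w'$. But $T$ is a single branch of $Z$, so Assumption 1 gives $V_w(Z)<V_w(Z')$ and $V_{w'}(Z)>V_{w'}(Z')$. This is a contradiction. $\square$

We now write $V(T)$ for the value of a sure finite arm. Taking $T=\langle\alpha;([v_e])_e\rangle$ shows that $W_w$ does not depend on $w$, and we write it as $W$. For a payment $a$, put $f_a(v)=W(a;v)$. Assumptions 2 and 3 give

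$$a<f_a(v)<v\quad\text{for } v>a,\qquad f_0^n(1)\to0. \tag{4.4}$$

## 4.2 A Priority Rule

**Lemma 4.4** *Let $X$ be finite and $0<m<1$. There is a finite $m$-closed arm $X^m$, differing from $X$ only in its successors, such that for all $w$*

$$Q_w(X,m)=V_w(X^m),\qquad J_w(X,m)=\max\{V_w(X^m),m\}.$$

*In particular, the sign of $Q_w(X,m)-m$ does not depend on $w$.*

**Proof** We construct by induction on depth both $X^m$ and a finite $m$-safe arm $\bar X$ with $J_w(X,m)=V_w(\bar X)$ for all $w$. For $X=[c]$, take $\bar X=[\max\{c,m\}]$.

In general, let $X^m$ be $X$ with each successor $T$ replaced by $\bar T$. The first identity is then Lemma 2.1(a). A strategy in $(X,[m])$ either never plays $X$, or first plays it after some number $j$ of periods. Therefore

$$J_w(X,m)=\max\Big\{m,\ \sup_{j\ge0}V_w(m^jX^m)\Big\}=J_w(X^m,m),$$

and Lemma 4.1(a) gives the second identity.

By Lemma 4.2, the sign of $V_w(X^m)-m$ is independent of $w$. Take $\bar X=X^m$ if this sign is nonnegative, and $\bar X=[m]$ otherwise. $\square$

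Write $X\succeq m$ if $Q_w(X,m)\ge m$, and $X\preceq m$ if $Q_w(X,m)\le m$. By Lemma 4.4, neither relation depends on $w$.

**Lemma 4.5** *Let $S$ consist of two finite arms, and let $0<m<1$. If one arm $X$ satisfies $X\succeq m$ and every other arm $Y$ satisfies $Y\preceq m$, then $X$ is an optimal selection at every history. If all bandit problems have leaders, the same holds for any number of finite arms.*

**Proof** Fix $\theta\in(0,1)$. Form $X'$ from $X$ by raising any first-period payment of $0$ to $\theta$, and then mixing with $[1]$ with weight $\theta$. Then $Q_w(X',m)>m$ for all $w$. We claim that $X'$ beats $[m]$.

By Lemma 4.3, the initial branches of $(X')^m$ have values $x_i$ that do not depend on the history. By Assumption 2, each $x_i$ exceeds $f_0(m)$. Choose $c\in(m,1)$ with $f_0(c)<\min_ix_i$. By the intermediate value theorem, $x_i=W(a_i;v_i)$ for some payment $a_i$ and some $v_i\ge c$.

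Let $Z=\sum_ip_i\langle a_i;[v_i]\rangle$, with the probabilities of $X'$. This arm is $c$-closed, and $V_w(Z)=Q_w(X',m)$ for all $w$. By Lemmas 4.1(a) and 4.4, also $J_w(Z,m)=J_w(X',m)$ for all $w$. So each of the two possible first moves has the same value in $(Z,[m])$ as in $(X',[m])$. Since $Z$ beats $[m]$ by Lemma 4.1(c), so does $X'$.

Replace each other arm $Y$ by $Y'=(1-\theta)Y+\theta\langle0;[m]\rangle$. Applying (4.2) to $Y^m$ gives $Q_w(Y',m)<m$, so $[m]$ beats $Y'$.

Now add $[m]$ to the perturbed problem. Every arm except $X'$ is beaten, so $X'$ is the leader, and it remains an optimal selection when $[m]$ is removed. Let $\theta\to0$. $\square$

# 5 The Utility Scale and the Probabilities

## 5.1 Interchanging Two Arms

A *block* $X$ is a sure finite arm from which $k$ terminal constants, none of them the root, have been erased. The vacant places are its *exits*. Let $X\{T_1,\dots,T_k\}$ be the arm obtained by attaching $T_i$ at exit $i$, and put

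$$X(v_1,\dots,v_k)=V\big(X\{[v_1],\dots,[v_k]\}\big).$$

By Lemma 4.3 and Assumption 1, for sure finite arms $T_i$,

$$V\big(X\{T_1,\dots,T_k\}\big)=X\big(V(T_1),\dots,V(T_k)\big). \tag{5.1}$$

A block has *level* $m\in(0,1)$ if $X(m,\dots,m)=m$ and every branch of every state of $X\{[m],\dots,[m]\}$ has value at least $m$.

**Lemma 5.1** *Let $X$ have level $m$, and let $T_1,\dots,T_k$ be finite arms with $T_i\preceq m$. Then $X\{T_1,\dots,T_k\}\preceq m$. Moreover, every state $R$ of this arm at which no exit has yet been reached satisfies $R\succeq m$.*

**Proof** Lemma 4.4 gives $J_w(T_i,m)=m$. The remaining terminal constants of $X$ are at least $m$. Let $R'$ be the state of $X\{[m],\dots,[m]\}$ that corresponds to $R$. Backward induction, using Lemmas 2.1(a) and 4.4, gives

$$J_w(R,m)=Q_w(R,m)=V_w(R')\ge m .$$

At the root, the last inequality is an equality. $\square$

We need two families of blocks. The first has one exit. For $\rho\in[0,1]$ and $z\in(0,1)$, let

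$$G_{\rho,z}=\big\langle z;\ \rho\,\langle z;\text{exit}\rangle+(1-\rho)[z]\big\rangle .$$

This block pays $z$ until it exits, and so has level $z$. The function $G_{\rho,z}(t)$ is continuous in $(\rho,z,t)$ and strictly increasing in $z$. It is strictly increasing in $t$ if $\rho>0$, and equals $z$ if $\rho=0$.

The second family is built from the coin toss

$$B=\big\langle1;\ \tfrac12\langle1;\text{exit}_1\rangle+\tfrac12\langle1;\text{exit}_2\rangle\big\rangle .$$

Define $N(s,t)$ to be the unique number $x$ with $B(x,x)=B(s,t)$. Then $N$ is continuous, symmetric and strictly increasing, and $N(t,t)=t$.

Given $m\in(0,1)$, let $v=B(m,m)>m$. Choose $n$ with $f_0^n(v)<m$. Since $f_m^n(v)>m$, there is $a\in(0,m)$ with $f_a^n(v)=m$. By (4.4), the numbers $f_a^j(v)$ decrease in $j$, so the block $B_m=a^nB$ has level $m$. Writing $b(t)=B_m(t,t)$, we have

$$B_m(s,t)=b\big(N(s,t)\big),$$

and $b$ is strictly increasing. The same mean $N$ thus appears at every level.

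**Lemma 5.2** *Let $0<m<1$, and let $K\subset(0,m)$ be a compact interval. There is $\eta>0$ such that, for every block $X$ of level $m$ with $k$ exits,*

$$X\big(N(s_1,t_1),\dots,N(s_k,t_k)\big)=N\big(X(s),X(t)\big) \tag{5.2}$$

*whenever $t_i\in K$ and $t_i\le s_i\le t_i+\eta$ for all $i$. Under the same restrictions, with $k=2$,*

$$N\big(N(s_1,t_1),N(s_2,t_2)\big)=N\big(N(s_1,s_2),N(t_1,t_2)\big). \tag{5.3}$$

**Proof** Let $d=\min K$. We first find blocks $G_i=G_{\rho_i,z_i}$, with $d\le z_i\le m$, such that

$$G_i(0)=t_i,\qquad G_i(d)=s_i. \tag{5.4}$$

Choose $\rho_0>0$ so that $G_{\rho,m}(0)\ge\max K$ for all $\rho\le\rho_0$. Since $G_{\rho,t}(0)\le t$, for each such $\rho$ and each $t\in K$ there is a unique $z(\rho,t)\in[t,m]$ with $G_{\rho,z(\rho,t)}(0)=t$. This solution is continuous in $(\rho,t)$.

The continuous function $G_{\rho,z(\rho,t)}(d)-t$ vanishes at $\rho=0$ and is positive at $\rho=\rho_0$. Take $\eta>0$ smaller than its minimum over $t\in K$ at $\rho=\rho_0$, and smaller than $m-\max K$. The intermediate value theorem gives (5.4).

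Now consider the two-armed problem

$$X\big\{G_1\{[0]\},\dots,G_k\{[0]\}\big\},\qquad B_m\big\{[d],[0]\big\}.$$

All the attached arms pay at most $m$, and so are $\preceq m$. By Lemmas 5.1 and 4.5, we make an optimal selection in every period if we play $X$ until it exits, and then play $B_m$ until it exits. The same is true of the opposite order. A block that never exits is played forever.

When both blocks have exited, the arms are $G_i\{[0]\}$ and $[y]$, for some $i$ and some $y\in\{d,0\}$. Since $y\le z_i$, the same two lemmas, applied at level $z_i$, show that it is optimal to play $G_i$ until it exits and then to play $[y]$.

By Lemma 2.1(b), both strategies are optimal. Equating their values by means of (5.1) and (5.4), we obtain

$$X\big(b(N(s_1,t_1)),\dots,b(N(s_k,t_k))\big)=b\big(N(X(s),X(t))\big). \tag{5.5}$$

Take $s=t$. Since $K$ was arbitrary,

$$X\big(b(t_1),\dots,b(t_k)\big)=b\big(X(t)\big)\qquad\text{for all }t\in(0,m)^k. \tag{5.6}$$

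Applying (5.6) to the left side of (5.5) and cancelling $b$ gives (5.2).

Finally, take $X=B_m$. Equation (5.6) becomes $N(b(t_1),b(t_2))=b(N(t_1,t_2))$. Equation (5.2) then reads

$$b\big(N(N(s_1,t_1),N(s_2,t_2))\big)=N\big(b(N(s_1,s_2)),b(N(t_1,t_2))\big)=b\big(N(N(s_1,s_2),N(t_1,t_2))\big),$$

which gives (5.3). $\square$

**Remark** The intervals $[t_i,s_i]$ may be nested. Which exit of $X$ is best can therefore depend on the outcome of the coin toss in the other arm. This is the feature that rules out rank-dependent and multiple-prior preferences.

## 5.2 The Utility Scale

We use the following theorem of Aczél (1948). Let $I$ be a compact interval. Suppose that $N:I^2\to I$ is continuous, symmetric and strictly increasing, that $N(t,t)=t$, and that (5.3) holds for all four arguments in $I$. Then there is a continuous, strictly increasing $\varphi:I\to\mathbb R$ such that

$$\varphi\big(N(s,t)\big)=\tfrac12\varphi(s)+\tfrac12\varphi(t). \tag{5.7}$$

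**Lemma 5.3** *There is a continuous, strictly increasing $\varphi:(0,1)\to\mathbb R$ such that each point of $(0,1)$ has a neighborhood on which (5.7) holds.*

**Proof** By Lemma 5.2, each point is interior to a compact interval $I$ on which (5.3) holds whenever $s_1\ge t_1$ and $s_2\ge t_2$.

Take $x_1\ge x_2\ge x_3\ge x_4$ in $I$. By symmetry, the value of $N(N(\cdot,\cdot),N(\cdot,\cdot))$ at these four numbers depends only on how they are divided into pairs. The choice $(s_1,t_1,s_2,t_2)=(x_1,x_2,x_3,x_4)$ shows that the pairings $12|34$ and $13|24$ give the same value. The choice $(x_1,x_4,x_2,x_3)$ does the same for $14|23$ and $12|34$. So all three pairings agree, and (5.3) holds on $I$ without restriction.

Aczél's theorem gives a function satisfying (5.7) on each such interval. On the overlap of two intervals, the two functions differ by an increasing affine map, because a continuous map that preserves midpoints is affine. Rescaling them successively along a chain of overlapping intervals that covers $(0,1)$ gives $\varphi$. $\square$

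Let $F$ map an open subset of $(0,1)^k$ into $(0,1)$. Call $F$ *affine* if $\varphi(F(v))$ is an affine function of $(\varphi(v_1),\dots,\varphi(v_k))$. On a connected domain, it is enough to check this near each point.

**Lemma 5.4** *A block of level $m$ is affine on $(0,m)^k$.*

**Proof** On this domain $0<X(t)\le m$. Put $H(y)=\varphi\big(X(\varphi^{-1}(y_1),\dots,\varphi^{-1}(y_k))\big)$. By (5.2), Lemma 5.3 and continuity, each point has an open box around it in which

$$H\big(\tfrac12y+\tfrac12y'\big)=\tfrac12H(y)+\tfrac12H(y')\qquad\text{whenever }y\ge y'.$$

Hence $H$ is affine, in the ordinary sense, along every segment in the box whose direction is nonnegative. The coordinate directions show that $H$ is a polynomial on the box. The quadratic form of its Hessian vanishes on the nonnegative orthant, so the Hessian is zero. $\square$

Lemma 5.4 concerns only continuation values below the level of the block. To reach all values, we place a string of zero payments in front of an action and attach blocks $G_{\rho,z}$ behind it.

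**Lemma 5.5** *For each action $\alpha$ and each $k\ge1$, the function*

$$F(v)=V\Big(\Big\langle\alpha;\Big(\sum_{i=1}^k\tfrac1k[v_{ei}]\Big)_{e\in E_\alpha}\Big\rangle\Big)$$

*is affine on the set where all $v_{ei}\in(0,1)$.*

**Proof** We begin with an observation. If $0<t<v<1$, there is a block $G=G_{\rho,z}$ with $\rho>0$, $z>v$ and $G(t)=v$. Indeed, $G_{1,v}(t)<v$, so $G_{1,z}(t)<v<z=G_{0,z}(t)$ for $z$ slightly above $v$, and a suitable $\rho$ exists by continuity. By Lemma 5.4, $G$ is affine near $t$. It is strictly increasing, so it has an affine inverse near $v$.

Next we show that $f_0$ is affine. Given $v\in(0,1)$, choose $0<t<f_0(v)$, and take $G$ as above. We have $f_0(G(t))>t$ and $f_0(G(z))=f_0(z)<z$. So $f_0(G(m))=m$ for some $m\in(t,z)$, and the block $\langle0;G\rangle$ has level $m$. By Lemma 5.4, $f_0\circ G$ is affine near $t$. Hence $f_0$ is affine near $v$, and therefore on $(0,1)$, with positive slope.

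Now fix $v=(v_{ei})$, and note that $0<F(v)<1$. Let $c$ be the smallest of $F(v)$ and the numbers $v_{ei}$. Choose $n$ with $f_0^n(1)\le c$, and then $t$ with $0<t<f_0^n(F(v))$. In particular $t<c$. For each pair $(e,i)$, take a block $G_{ei}$ as above with $G_{ei}(t)=v_{ei}$. Form the block

$$X=0^n\Big\langle\alpha;\Big(\sum_{i=1}^k\tfrac1k\,G_{ei}\Big)_e\Big\rangle .$$

Then $X(t,\dots,t)=f_0^n(F(v))>t$ and $X(c,\dots,c)\le f_0^n(1)\le c$. So $X(m,\dots,m)=m$ for some $m\in(t,c]$.

To see that $X$ has level $m$, attach $[m]$ at every exit.

- The branches within the blocks $G_{ei}$ pay at least $m$ in every period.
- The branch that performs $\alpha$ is worth at least $F(v)\ge m$, since $G_{ei}(m)\ge v_{ei}$.
- Along the initial string of zeros, values decrease toward the root, where the value is $m$.

By Lemma 5.4, $X$ is affine near $(t,\dots,t)$. Composing with the local inverses of the $G_{ei}$ shows that $f_0^n\circ F$ is affine near $v$. Since $f_0^n$ is affine with positive slope, $F$ is affine near $v$. $\square$

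## 5.3 Proofs of the Theorems

**Proof of Theorem 3.2** Lemma 5.5 with $k=1$ gives constants $c_\alpha$ and $\pi_\alpha(e)$ such that

$$\varphi\big(W(\alpha;v)\big)=c_\alpha+\sum_e\pi_\alpha(e)\,\varphi(v_e). \tag{5.8}$$

Each $\pi_\alpha(e)$ is positive by Assumption 1. For general $k$ and any history $w$, it follows that

$$\varphi\big(F(v)\big)=c_\alpha+\sum_e\pi_\alpha(e)\,\varphi\Big(M_{w(\alpha,e)}\Big(\sum_i\tfrac1k\delta_{v_{ei}}\Big)\Big).$$

By Lemma 5.5, each certainty equivalent on the right is an affine function of $(v_{e1},\dots,v_{ek})$. It is also symmetric, and equals $x$ when all its arguments equal $x$. So in the scale $\varphi$ it is the arithmetic mean. Repeating arguments gives all rational probabilities, and continuity gives the rest. Thus

$$\varphi\big(M_w(\nu)\big)=\int\varphi\,d\nu \tag{5.9}$$

for every nonempty $w$ and every finitely supported $\nu$ on $(0,1)$.

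As $x$ tends to $0$ or to $1$, the number $M_w(\frac12\delta_x+\frac12\delta_{1/2})$ has a limit in $(0,1)$, by continuity and strict monotonicity. By (5.9), $\varphi$ is therefore bounded. Rescale it and extend it to a homeomorphism $u$ of $[0,1]$. By continuity, (5.8) and (5.9) hold on the closed interval with $u$ in place of $\varphi$, after the corresponding change in $c_\alpha$. Define

$$\beta(\alpha)=\sum_e\pi_\alpha(e)=u\big(W(\alpha;1,\dots,1)\big)-u\big(W(\alpha;0,\dots,0)\big).$$

At a nonempty history, compare the two arms that perform $\alpha$ for $n$ periods and then become $[1]$ and $[0]$ respectively. Their values differ by $\beta(\alpha)^n$ in the scale $u$. By Assumption 3 and the uniform continuity of $u$, there is one $n$ with $\beta(\alpha)^n\le\frac12$ for all $\alpha$. Hence $\sup_\alpha\beta(\alpha)<1$. Set

$$P_\alpha(e)=\frac{\pi_\alpha(e)}{\beta(\alpha)},\qquad r(\alpha)=\frac{c_\alpha}{1-\beta(\alpha)} .$$

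Since $W$ takes values in $[0,1]$, we have $r(\alpha)\in[0,1]$. Since $W(a;a)=a$, we have $r(a)=u(a)$ for payments. This is a linear specification.

For nonempty $w$, the recursion (2.2) now reads

$$u\big(V_w(T)\big)=\sum_ip_i\Big[\big(1-\beta(\alpha_i)\big)r(\alpha_i)+\beta(\alpha_i)\sum_eP_{\alpha_i}(e)\,u\big(V_{w(\alpha_i,e)}(T_{ie})\big)\Big].$$

Iteration gives (3.1). The value of a sure arm does not involve $M_\varnothing$, so (3.1) holds for sure arms at the empty history too.

It remains to establish (5.9) for $M_\varnothing$ in cases (a) and (b). Case (a) is immediate. In case (b), fix $x\in(0,1)$ and choose $c\in(x,1)$ with $f_0(c)<x$. As in the proof of Lemma 4.5, any finitely supported $\nu$ on $(f_0(c),c)$ is the distribution of initial branch values of a finite $c$-closed arm. Its certainty equivalent is less than $c$, so by Lemma 4.2 it is the same at every history. Hence $h\circ u^{-1}$ preserves midpoints near $u(x)$. Since $x$ was arbitrary, $h$ is an increasing affine function of $u$, and (5.9) follows. $\square$

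**Proof of Theorem 3.3** Clearly (c) implies (a), and we noted in Section 2.3 that (a) implies (b). Assume (b), and take the specification given by Theorem 3.2.

For a finite arm $X$, Lemma 4.4 shows that $(X,[m])$ is a stopping problem. At a nonempty history, therefore,

$$u\big(Q_w(X,m)\big)-u(m)=\sup_{\tau\ge1}\mathbb E\sum_{t<\tau}\gamma_t\big(r(\alpha_t)-u(m)\big).$$

The denominator in (3.2) lies between $1-\sup\beta$ and $1$, so the right side has the sign of $\mu(X)-u(m)$. Thus $X\succeq m$ exactly when $\mu(X)\ge u(m)$, and $X\preceq m$ exactly when $\mu(X)\le u(m)$.

Now let $X$ have the largest Gittins index in an arbitrary problem $S$. Form $X'$ by replacing the states of $X$ at depth $n$ with $[1]$. For each other arm $Y$, form $Y'$ by replacing its states at depth $n$ with $[0]$, and then mixing with $[0]$ with weight $\theta>0$. From (3.2),

$$\mu(Y')\le\mu(Y)\le\mu(X)\le\mu(X'),\qquad\mu(Y')<1,\qquad\mu(X')>0 .$$

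So there is $m\in(0,1)$ with $X'\succeq m$ and $Y'\preceq m$ for all the other arms. By Lemma 4.5, $X'$ is an optimal selection at every history, including the empty one. Let $\theta\to0$ and then $n\to\infty$. By Lemma 2.1(c), $X$ is an optimal selection in $S$. $\square$

# 6 Applications

Each model below falls under case (a) or (b) of Theorem 3.2, and we take its parameters to satisfy Assumptions 1–3. Whenever the model is not linear, some problem with three finite arms has no leader, so no index of any kind is optimal.

## 6.1 Discounting

Suppose that the decision-maker maximizes $\mathbb E\sum_td_ta_t$, where the weights $d_t$ are positive and summable. The certainty equivalents are expectations, so $u$ must be the identity. The discount factor in period $t$ is then

$$\sum_{s>t}d_s\Big/\sum_{s\ge t}d_s .$$

Theorem 3.2 makes this independent of $t$, so $(d_t)$ is geometric. This is the conclusion of Berry and Fristedt (1985), obtained here without regularity of the discount sequence and for arbitrary date-dependent indices.

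## 6.2 Risk Aversion

Suppose that deterministic streams are ranked by present value, so that $W(a;v)=(1-\delta)a+\delta v$. This covers any expected utility of present value, as well as nested risk measures and recursive rank-dependent utility.

The $n$-th iterate of $v\mapsto W(a;v)$ maps $[0,1]$ onto an interval of length $\delta^n$ containing $a$, and every subinterval of that length arises in this way. Under linearity, $u$ increases by $\beta(a)^n$ across this interval, and $\beta$ is continuous on payments.

If $\beta(a)>\delta$ for some $a$, filling a neighborhood of $a$ with such intervals and letting $n\to\infty$ makes the increase of $u$ infinite. If $\beta(a)<\delta$, the same argument makes $u$ locally constant. So $\beta\equiv\delta$ and $u$ is the identity. *A decision-maker who ranks deterministic streams by present value has an optimal index only if she is risk neutral.*

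For Epstein–Zin preferences on a compact interval of positive consumption levels,

$$W(a;v)=\big((1-\delta)a^\rho+\delta v^\rho\big)^{1/\rho},$$

and $M$ is the power mean with exponent $\sigma$, where $\rho,\sigma\neq0$. Linearity requires $W^\sigma$ to be affine in $v^\sigma$. The derivative of the first with respect to the second is $\delta(W/v)^{\sigma-\rho}$. So an optimal index exists exactly when $\sigma=\rho$, the expected-utility case.

## 6.3 Ambiguity

Suppose that roulette lotteries are evaluated by their means. Let $\alpha$ pay $a>0$ and reveal an ambiguous result, with

$$W(\alpha;v)=(1-\delta)a+\delta I_\alpha(v),$$

where $I_\alpha$ is strictly increasing and $I_\alpha(m,\dots,m)=m$. Theorem 3.2 forces $I_\alpha$ to be an expectation.

In the recursive multiple-prior model of Epstein and Schneider (2003), with compact sets of full-support priors, each set must therefore be a singleton. A Choquet capacity must be additive, and a multiplier preference with a finite penalty on model distortion is impossible. One ambiguous action in $\mathcal A$ is enough to destroy the index.

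## 6.4 Interactions and Limits

Lemma 4.3 shows that the worth of an action cannot depend on what preceded it. This excludes habit formation, learning about one action from the results of another, and a set-up cost paid when an action differs from the previous one. The last of these parallels the theorem of Banks and Sundaram (1994), with costs attached to actions rather than to arms.

Three limits of the results should be noted. First, they concern an index that is optimal for all arms, or at least all finite ones; special families of arms may admit an index under other preferences. Second, strict monotonicity cannot simply be dropped, since a wholly myopic decision-maker has an index whatever her attitude to risk. Third, Assumption 1 imposes dynamic consistency, so the results do not cover the equilibrium behavior of a decision-maker whose successive selves disagree.

# A Proof of Lemma 2.1

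(a) After the first play there are finitely many contingencies, and a continuation strategy can be chosen separately in each. The right side of (2.2) is nondecreasing in the continuation values. It is also continuous in them: it is the value of an arm whose successors are constant, and by Assumption 3 this is a uniform limit of continuous functions of the constants. The suprema may therefore be taken inside.

(b) Follow the strategy for $n$ periods. In each contingency, then attach the constant arm whose payment is the value $J$ of the remaining problem. By (a) and backward induction, the resulting tree has value $J_w(S)$. It agrees for $n$ periods with the tree generated by the strategy. Let $n\to\infty$ and use Assumption 3.

(c) Let $J_w^n(S)$ be the best value obtainable by playing for $n$ periods and receiving $[0]$ thereafter. It is a maximum over finitely many plans, each of which has a value that is continuous in the parameter. It depends only on the first $n$ periods of each arm. By Assumption 3, $J_w^n(S)\to J_w(S)$ uniformly in $S$. Both statements follow, and the same argument applies to $Q_w$.

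(d) The first statement follows from Assumption 2, applied to each strategy, and from the fact that an added arm may be ignored. For the second, consider a tree all of whose actions are the payment $m$. Replacing its states at depth $n$ by $[m]$ gives a tree of value $m$, by (2.2). By Assumption 3, the original tree also has value $m$. Assumption 2 now gives the bounds. $\square$
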